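# NONLINEAR SYSTEMS MONOTONE ONLY ON THE CONSTRAINT SET: GLOBAL CONVERGENCE, AND OPTIMAL COMPLEXITY ON SEMIALGEBRAIC BODIES IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for the modified Dai-Yuan scheme of Waziri et al. [Numer. Algebra Control Optim., doi:10.3934/naco.2021044] requires a mapping that is monotone and Lipschitz continuous on the whole space. We assume that the mapping is continuous and monotone only on the closed convex constraint set $\Omega\subset\mathbf R^n$, $n\ge2$, that $\Omega$ has interior points, and that a solution lies in a known ball. We give a derivative-free cutting scheme that evaluates the mapping only in $\Omega$ and drives the smallest residual to zero.

Let $m$ be the largest dimension of a proper face of the part of $\Omega$ in that ball. If $\Omega$ is semialgebraic and the mapping is $\nu$-Hölder, the scheme reaches residual $\epsilon$ in $O(\epsilon^{-(m-1)/(2\nu)})$ evaluations when $m\ge2$, and in $O(\log(1/\epsilon))$ evaluations when $m\le1$. For each such set, these orders are optimal even among randomized methods. Without semialgebraicity, the upper bounds hold with $n-1$ in place of $m$. Only evaluations are counted, and the constants depend on the set and the dimension.

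*Key words and phrases.* Nonlinear monotone equations, Convex constraint, Line search, Feasible method, Evaluation complexity, Faces of convex sets.

## 1. Introduction.

The problem studied here is the constrained system

$$F(x)=0,\qquad x\in\Omega\subset\mathbf R^n, \tag{1}$$

where $n\ge2$, $\Omega$ is closed and convex, and the continuous mapping $F:\Omega\to\mathbf R^n$ satisfies

$$(F(x)-F(y))^T(x-y)\ge0,\qquad \forall x,y\in\Omega. \tag{2}$$

Nothing is assumed outside $\Omega$. This situation occurs for the Lagrangian mapping $(\nabla f(u)+\sum_i w_i\nabla h_i(u),\,-h(u))$ of a smooth convex program. That mapping is monotone for nonnegative multipliers $w$, but generally not for negative ones.

Most derivative-free methods for (1) combine a conjugate gradient direction with the hyperplane technique of Solodov and Svaiter [17]. Directions of Dai-Yuan (DY) type [3] were used by Liu and Feng [13] and by Waziri et al. [18]. The main theorem of [18] asserts that $\liminf_k\|F(x_k)\|=0$ for their MDDYM scheme, provided that (1) is solvable and $F$ is monotone and Lipschitz continuous on $\mathbf R^n$.

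Stronger theorems are now available for related schemes. Gonçalves and Menezes [5] gave a framework with approximate projections. Ibrahim et al. [8] removed Lipschitz continuity and allowed pseudo-monotone mappings. Jin et al. [10] studied convergence of the whole sequence, with rates under an error bound. Hamiss et al. [7] recently gave further convergence results without Lipschitz continuity. All these analyses rest on the inequality

$$F(z)^T(z-\bar x)\ge0, \tag{3}$$

where $\bar x$ is a solution and $z$ is a trial point that may lie outside $\Omega$.

This use of outside points is essential to those methods. Consider

$$F(u,w)=(2wu,\;1-u^2),\qquad \Omega=[-2,2]\times[0,1]. \tag{4}$$

The symmetric part of the Jacobian is $\operatorname{diag}(2w,0)$, so (2) holds. The solutions are $(\pm1,0)$. Started at the origin, MDDYM takes a trial point $(0,-\alpha)$ and is projected back to the origin.

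Methods for variational inequalities, such as [9, 14], do work under (2) alone, but they solve a different problem. In (4), every point of $[-1,1]\times\{0\}$ solves the variational inequality, while only the two endpoints solve (1).

The aim of this article is to obtain the conclusion of the theorem in [18] under (2) and continuity on $\Omega$, and to determine its exact cost. We assume that $\Omega$ has interior points and that a ball containing a solution is known. Let $m$ be the largest dimension of a proper face of the intersection of $\Omega$ with this ball. For semialgebraic $\Omega$ and a $\nu$-Hölder mapping with constant $H$, we prove that the optimal number of evaluations for residual $\epsilon$ is

$$\Theta\big((H/\epsilon)^{(m-1)/(2\nu)}\big)\quad\text{if } m\ge2,\qquad\qquad \Theta\big(\log(H/\epsilon)\big)\quad\text{if } m\le1 .$$

The two bounds match without logarithmic factors, set by set. No error bound is assumed, and the scheme needs neither $H$ nor $\nu$.

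Example (4) shows that MDDYM itself has to be changed. Our scheme allows its search direction, but replaces the hyperplane projection by cuts through centroids. It is not a low-storage method, and we do not count the geometric computations on $\Omega$.

Several tools are classical. Centroid cuts are due to Levin [12] and Newman [16]. The search along a feasible segment is in the spirit of Iusem and Svaiter [9]. Approximating a convex body from a net on a surrounding sphere goes back to Dudley [4] and to Bronshteyn and Ivanov [2]; see also [11]. Hiding a solution in one of many disjoint regions is a standard argument [15]. To our knowledge, the residual inequality of Lemma 3.1, the amortized count of Lemma 3.5 and the resulting classification are new.

Section 2 contains the preliminaries, and Section 3 the scheme and its analysis. Section 4 proves the matching lower bounds. Section 5 treats standard constraint sets, and Section 6 concludes.

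## 2. Preliminaries.

We write $\|\cdot\|$ for the Euclidean norm, $B(x,t)$ for a closed ball, $P_S$ for the projection onto a closed convex set $S$, and $t_+=\max\{t,0\}$. An $\ell$-*flat* is an affine subspace of dimension $\ell$. The assumptions are as follows.

**(i).** A point $c\in\operatorname{int}\Omega$ and a radius $R>0$ are given such that (1) has a solution $\bar x$ in $C=\Omega\cap B(c,R)$.

**(ii).** $F$ is continuous on $\Omega$ and satisfies (2).

The complexity bounds also use the next assumption.

**(iii).** For some $H>0$ and $\nu\in(0,1]$,

$$\|F(x)-F(y)\|\le H\|x-y\|^\nu,\qquad\forall x,y\in\Omega. \tag{5}$$

After a translation and a scaling, which multiplies $H$ by $R^\nu$, we take $c=0$ and $R=1$. Fix $r\in(0,1]$ with

$$B(0,r)\subset C\subset B(0,1).$$

By uniform continuity, for each $t>0$ there is $\Delta(t)\in(0,1]$ such that

$$x,y\in C,\quad\|x-y\|\le\Delta(t)\quad\Longrightarrow\quad\|F(x)-F(y)\|\le t. \tag{6}$$

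Under (iii) we take $\Delta(t)=\min\{1,(t/H)^{1/\nu}\}$ and put $\Lambda=(H/\epsilon)^{1/\nu}$.

For a unit vector $g$ and $\gamma\ge0$, define the *cap*

$$K(g,\gamma)=\Big\{x\in C:\ g^Tx\le\min_{v\in C}g^Tv+\gamma\Big\}.$$

The sets $K(g,0)$ are the proper exposed faces of $C$, and $m$ denotes their largest dimension. Every proper face lies in an exposed one, so this is the number $m$ of the introduction. If $K(g,0)$ has more than one point, it meets the open unit ball. Its supporting hyperplane then supports $\Omega$ as well.

Call a pair of integers $(\ell,p)$, with $1\le\ell\le n-1$ and $p\ge1$, *admissible* if for every $\delta\in(0,\frac12]$ each cap $K(g,2\delta^p)$ lies within distance $\delta$ of some $\ell$-flat. This property depends on $C$ alone.

**Lemma 2.1.** *The pair $(n-1,1)$ is always admissible. If $\Omega$ is semialgebraic, then $(\max\{m,1\},p)$ is admissible for some $p$.*

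*Proof.* A cap $K(g,2\delta)$ lies in a slab of width $2\delta$. This proves the first claim.

Let $\ell=\max\{m,1\}$. Let $G(\delta)$ be the set of $\gamma\in(0,1]$ for which every cap $K(g,2\gamma)$ lies within $\delta$ of an $\ell$-flat.

Suppose that $G(\delta)$ is empty. By compactness there are unit vectors $g_j\to g$ and numbers $\gamma_j\to0$ such that no $K(g_j,2\gamma_j)$ lies within $\delta$ of an $\ell$-flat. Choose an $\ell$-flat $E\supset K(g,0)$ and points $x_j\in K(g_j,2\gamma_j)$ with $\operatorname{dist}(x_j,E)>\delta$. Every cluster point of $\{x_j\}$ lies in $K(g,0)\subset E$, a contradiction.

Hence $\gamma(\delta)=\frac12\sup G(\delta)$ is positive, is nondecreasing, and belongs to $G(\delta)$. It is semialgebraic by the Tarski-Seidenberg theorem. A semialgebraic function of one real variable $t$ is bounded by a power of $t$ for large $t$ [1, Proposition 2.6.1]. Applying this to $1/\gamma(1/t)$ gives $\gamma(\delta)\ge\delta^p$ for small $\delta$. After increasing $p$, this holds for all $\delta\le\frac12$. □

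We also use Grünbaum's inequality [6]. If $Q$ is a convex body and the boundary of a half-space $\Pi$ passes through the centroid of $Q$, then

$$\operatorname{vol}(Q\cap\Pi)\le q\operatorname{vol}(Q),\qquad q=1-1/e. \tag{7}$$

## 3. The Proposed Method and Global Convergence.

Call $x\in C$ *$\gamma$-stationary* if

$$F(x)^T(x-v)\le\gamma\|F(x)\|,\qquad\forall v\in C. \tag{8}$$

At a point that is not $\gamma$-stationary, a feasible line search yields a cut. At a $\gamma$-stationary point there may be no cut, even if the residual is large. We keep such points, because a solution cannot be close to their convex hull unless one of them has a small residual.

The scheme therefore maintains a convex set $S$ containing $\bar x$ and the convex hull $I$ of the stationary points found. It shrinks $S$ and enlarges $I$ until $S$ lies close to $I$.

The tested points are denoted by $x_k$, and $F_k=F(x_k)$. Each test first tries a direction $d_k$. One may take the MDDYM direction [18, (25)–(28)], with $d_k=-F_k$ whenever that formula is undefined. The results hold for every choice of $d_k$.

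**Test of a point $x_k\in C$**

**(a)** Evaluate $F_k$. If $\|F_k\|\le\epsilon$, stop the whole algorithm and return $x_k$.

**(b)** Put $w=P_C(x_k+d_k)$. If $F_k^T(x_k-w)\le\gamma\|F_k\|$, replace $w$ by a minimizer of $F_k^Tv$ over $v\in C$. If the inequality still holds, *accept* $x_k$: replace $I$ by $\operatorname{conv}(I\cup\{x_k\})$ and end the test.

**(c)** Otherwise, starting from the current value of $\alpha$, halve $\alpha$ as often as needed until $z=x_k+\alpha(w-x_k)$ satisfies

$$F(z)^T(x_k-w)>\tfrac\gamma4\|F(z)\|. \tag{9}$$

Then *cut*: replace $S$ by $\{v\in S: F(z)^T(v-x_k)\le0\}$.

Accepted points are $\gamma$-stationary, and all evaluations take place in $C$.

The points to be tested are selected with the help of a sphere. Let $E$ be an $\ell$-flat with $\operatorname{dist}(0,E)\le\frac32$. Put $o=P_E(0)$ and $\Sigma=\{y\in E:\|y-o\|=2\}$. Then $2\le\|y\|\le\frac52$ on $\Sigma$, so

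$$1\le\|y-x\|\le4,\qquad\forall y\in\Sigma,\ x\in C. \tag{10}$$

For $h\in(0,1]$ we fix a list $Y_h$ of points of $\Sigma$. If $\ell=1$, it consists of the two points of $\Sigma$. If $\ell\ge2$, we require that:

- every point of $\Sigma$ is within $\sqrt h$ of an entry;
- consecutive entries are at most $2\sqrt h$ apart;
- the length of the list is $O(h^{-(\ell-1)/2})$.

To obtain such a list, take a maximal $\sqrt h$-separated subset of $\Sigma$ and join its points when they are at most $2\sqrt h$ apart. The graph is connected because $\Sigma$ is connected. A walk around a spanning tree gives the list.

**Algorithm 1**

**Step 0:** Choose $\epsilon\ge0$ and an admissible pair $(\ell,p)$. Set $\delta=\frac12$.

**Step 1:** Set $\gamma=\delta^p$, $\alpha=1$, $S=C$ and $I=\emptyset$. Test the centroid of $S$ repeatedly until a point $\hat x$ is accepted.

**Step 2:** Put $g=F(\hat x)/\|F(\hat x)\|$ and replace $S$ by $\{v\in S:g^T(v-\hat x)\le\gamma\}$. Choose an $\ell$-flat $E$ such that $K(g,2\gamma)$ lies within $\delta$ of $E$, and form $\Sigma$.

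**Step 3:** Run through the levels $h=1,\frac12,\frac14,\dots,\delta$; if $\ell=1$, use only $h=\delta$. At each level take the entries $y$ of $Y_h$ in order. For each $y$, as long as

$$\operatorname{dist}(y,I)>\operatorname{dist}(y,S)+2h, \tag{11}$$

test the centroid of $Q=S\cap B\big(y,\operatorname{dist}(y,I)-h\big)$.

**Step 4:** Replace $\delta$ by $\delta/2$ if $\ell\ge2$, and by $(\alpha\delta)^2$ if $\ell=1$. Go to Step 1.

One pass through Steps 1–3 is called a *round*. Since $\hat x$ is $\gamma$-stationary, $S$ and $I$ lie in $K(g,2\gamma)$ from Step 2 onward. Thus both lie within $\delta$ of $E$.

The first lemma takes the place of (3) at outside points.

**Lemma 3.1.** *Let Assumption (ii) hold and let $0<\delta\le r/2$. Suppose that $x=\sum_i\lambda_ix_i$ is a convex combination of $\delta$-stationary points. Then*

$$\sum_i\lambda_i\|F(x_i)\|\le\frac2r\,\big\|F\big((1-2\delta/r)x\big)\big\|.$$

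*Proof.* Put $t=2\delta/r$ and $\tilde x=(1-t)x$. By convexity, $B(\tilde x,2\delta)\subset C$. If $F(x_i)\ne0$, apply (8) with $v=\tilde x-2\delta F(x_i)/\|F(x_i)\|$. This gives

$$F(x_i)^T(\tilde x-x_i)\ge\delta\|F(x_i)\|,$$

which is also true when $F(x_i)=0$. By (2), $F(\tilde x)^T(\tilde x-x_i)\ge\delta\|F(x_i)\|$. Averaging with the weights $\lambda_i$ yields

$$\delta\sum_i\lambda_i\|F(x_i)\|\le F(\tilde x)^T(\tilde x-x)\le t\|F(\tilde x)\|. \qquad\square$$

Next we show that the line search is finite and that the cuts keep the solution.

**Lemma 3.2.** *Let Assumptions (i) and (ii) hold and let $\epsilon>0$. In each round, $\alpha\ge\Delta(\gamma\epsilon/4)/4$. Let $\bar\alpha$ be the final value of $\alpha$ in the round, and put $\xi=\bar\alpha\gamma r/8$. Throughout the round, $S$ contains $\bar x$ and a ball of radius $\xi$.*

*Proof.* In part (c) of the test we have $\|F_k\|>\epsilon$, $F_k^T(x_k-w)>\gamma\|F_k\|$ and $\|x_k-w\|\le2$. If $\alpha\le\Delta(\gamma\epsilon/4)/2$, then $\|F(z)-F_k\|\le\gamma\|F_k\|/4$ by (6). Hence

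$$F(z)^T(x_k-w)>\tfrac\gamma2\|F_k\|\ge\tfrac\gamma4\|F(z)\|.$$

Such an $\alpha$ is never halved, which proves the first claim.

Put $s=\bar\alpha\gamma/4$. Since $z\in\Omega$, inequality (3) holds. Together with (9) it gives

$$F(z)^T(x_k-\bar x)\ge F(z)^T(x_k-z)=\alpha F(z)^T(x_k-w)>s\|F(z)\|.$$

So $F(z)\neq0$, and every cut keeps $C\cap B(\bar x,s)$. Step 2 keeps this set too, because $g^T(\bar x-\hat x)\le0$ and $s\le\gamma$. Finally, $C\cap B(\bar x,s)$ contains the ball $(1-\frac s2)\bar x+\frac s2B(0,r)$, whose radius is $\xi$. □

**Lemma 3.3.** *When level $h$ of Step 3 is completed, $S\subset I+B(0,6h)$.*

*Proof.* The set $S$ only shrinks and $I$ only grows. So at the end of the level, (11) fails for every $y\in Y_h$.

Let $x\in S$, and let a prime denote projection onto $E$. Put $D=\operatorname{dist}(x',I')$ and suppose that $D>0$. There is a unit vector $v$ parallel to $E$ with $v^T(x'-b')\ge D$ for all $b\in I$. Since $\|x'-o\|\le1$, the ray from $x'$ in direction $v$ meets $\Sigma$ at a point $y_0=x'+\lambda v$ with $\lambda\ge1$.

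Choose $y\in Y_h$ with $\|y-y_0\|\le\sqrt h$, and put $a=v^T(y-x')$. Then

$$a\ge0,\qquad \|y-x'\|^2-a^2\le h,\qquad \|y-x'\|\ge1.$$

It follows that $\|y-x'\|\le a+h$. Since $\delta\le h$,

$$\operatorname{dist}(y,S)\le\|y-x\|\le a+h+\delta\le a+2h.$$

On the other hand, every $b\in I$ satisfies $\|y-b\|\ge v^T(y-b')\ge a+D$. The failure of (11) now gives $D\le4h$, which is also true if $D=0$. Both $x$ and $I$ lie within $\delta$ of $E$, so $\operatorname{dist}(x,I)\le D+2\delta\le6h$. □

To count the tests, define for a convex body $S\subset C$ and $y\in\Sigma$

$$V(y,S,t)=\operatorname{vol}\big(S\cap B(y,\operatorname{dist}(y,S)+t)\big).$$

**Lemma 3.4.** *For $t>0$ and $\lambda\ge1$,*

$$V(y,S,\lambda t)\le\lambda^nV(y,S,t). \tag{12}$$

*If $y,\tilde y\in\Sigma$ and $\|y-\tilde y\|\le2\sqrt h$, then*

$$V(\tilde y,S,h)\le14^nV(y,S,h). \tag{13}$$

*Proof.* Let $a=P_S(y)$. The map $x\mapsto a+(x-a)/\lambda$ sends the set measured on the left of (12) into the set measured on the right. This proves (12).

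Let $\tilde a=P_S(\tilde y)$, and let $x\in S$ satisfy $\|x-\tilde y\|\le\|\tilde a-\tilde y\|+h$. The projection inequality and (10) give

$$\|x-\tilde a\|^2\le\|x-\tilde y\|^2-\|\tilde a-\tilde y\|^2\le8h.$$

Also $\|a-\tilde a\|\le2\sqrt h$, so $\|x-a\|\le5\sqrt h$. Using $\|a-\tilde y\|\ge\|\tilde a-\tilde y\|$, we obtain

$$\|x-y\|^2-\|a-y\|^2=\|x-\tilde y\|^2-\|a-\tilde y\|^2+2(x-a)^T(\tilde y-y)\le28h.$$

By (10), $\|x-y\|\le\|a-y\|+14h$. Hence $V(\tilde y,S,h)\le V(y,S,14h)$, and (13) follows from (12). □

Treating each entry of $Y_h$ separately would cost a logarithmic factor. The next lemma shows that the entries share this cost.

**Lemma 3.5.** *Under the hypotheses of Lemma 3.2, the number of evaluations in a round is at most*

$$A\log\frac1\xi\quad\text{if }\ell=1,\qquad\qquad A\Big(\delta^{-(\ell-1)/2}+\log\frac1\delta\,\log\frac1\xi\Big)\quad\text{if }\ell\ge2,$$

*where $A$ depends only on $n$.*

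*Proof.* Constants in this proof depend only on $n$. A test uses at most two evaluations, plus one for each halving of $\alpha$. The round has $\log_2(1/\bar\alpha)\le\log_2(1/\xi)$ halvings in total. So it suffices to count completed tests. By (7) and Lemma 3.2, Step 1 has $O(\log(1/\xi))$ of them.

Fix a level $h$. Write $W(y,S)=V(y,S,h)$ and $\omega=\operatorname{vol}B(0,1)$. Since $V(y,S,2)=\operatorname{vol}S$ and $\xi\le h/2$, inequality (12) and Lemma 3.2 give

$$\xi^{2n}\omega\le(h/2)^n\operatorname{vol}S\le W(y,S)\le\omega. \tag{14}$$

Consider an entry $y$ at which $j\ge1$ tests have been completed. Let $S_i$ and $Q_i$ be the sets after $i$ of these tests, and let $x$ be the centroid of $Q_i$.

If $x$ produces a cut, then $Q_{i+1}$ lies in a half-space whose boundary passes through $x$. If $x$ is accepted, then $Q_{i+1}\subset B(y,\|x-y\|)$, and this ball also lies in such a half-space. In both cases $Q_{i+1}\subset Q_i$, so (7) applies. Condition (11) holds before the $j$-th test. Therefore

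$$W(y,S_{j-1})\le\operatorname{vol}Q_{j-1}\le q^{j-1}\operatorname{vol}Q_0. \tag{15}$$

By (14) and (15), $j=O(\log(1/\xi))$. Thus every loop is finite, and the case $\ell=1$ is proved.

Now let $\ell\ge2$. Throughout level $h$ we have $S\subset I+B(0,12h)$. For $h=1$ this holds because $\operatorname{diam}C\le2$. For $h<1$ it is Lemma 3.3 at level $2h$. Hence $\operatorname{dist}(y,I)\le\operatorname{dist}(y,S)+12h$, and

$$Q_i\subset S_i\cap B\big(y,\operatorname{dist}(y,S_i)+11h\big). \tag{16}$$

In particular, $\operatorname{vol}Q_0\le11^nW(y,S_0)$ by (12).

The last tested centroid belongs to $S_j$, since a cut passes through the point tested. By (16),

$$\operatorname{dist}(y,S_j)\le\operatorname{dist}(y,S_{j-1})+11h.$$

It follows that

$$W(y,S_j)\le V(y,S_{j-1},12h)\le12^nW(y,S_{j-1}).$$

Combining these bounds with (15), we obtain

$$W(y,S_j)\le132^nq^{j-1}W(y,S_0). \tag{17}$$

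This also holds for $j=0$. By (13), moving to the next entry multiplies $W$ by at most $14^n$.

Let $M_h$ be the length of $Y_h$, and let $T_h$ be the number of completed tests at level $h$. Multiply (17) and (13) along the list, and use (14) at both ends. This gives

$$\xi^{2n}\le\big(132^n\,14^n/q\big)^{M_h}\,q^{T_h}.$$

Thus $T_h=O(M_h+\log(1/\xi))$. There are $O(\log(1/\delta))$ levels, and $\sum_hM_h=O(\delta^{-(\ell-1)/2})$. Summing over the levels completes the proof. □

We can now prove the main theorem.

**Theorem 3.6.** *Let Assumptions (i) and (ii) hold, and run Algorithm 1 with an admissible pair $(\ell,p)$.*

**(a)** *For every $\epsilon>0$, the algorithm returns $x\in\Omega$ with $\|F(x)\|\le\epsilon$ after finitely many evaluations, all in $\Omega$. For $\epsilon=0$, it either stops at a solution or generates points with*

$$\liminf_{k\to\infty}\|F_k\|=0.$$

**(b)** *If (iii) also holds and $\Lambda=(H/\epsilon)^{1/\nu}\ge2$, the number of evaluations is at most*

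$$A\,\Lambda^{(\ell-1)/2}\quad\text{if }\ell\ge2,\qquad\qquad A\log\Lambda\quad\text{if }\ell=1,$$

*where $A$ depends only on $n,r,p,\nu$.*

*One may always take $\ell=n-1$. If $\Omega$ is semialgebraic, one may take $\ell=\max\{m,1\}$.*

*Proof.* (a) Let $\epsilon>0$, and put

$$\delta_*=\frac r8\,\Delta(r\epsilon/2).$$

Suppose that a round with $\delta\le\delta_*$ is completed without stopping. By Lemmas 3.2 and 3.3, some $x\in I$ satisfies $\|x-\bar x\|\le6\delta$. The point $x$ is a convex combination of accepted points. These are $\delta$-stationary because $\gamma\le\delta$. Moreover, $\delta\le r/2$ and

$$\|(1-2\delta/r)x-\bar x\|\le8\delta/r\le\Delta(r\epsilon/2).$$

Since $F(\bar x)=0$, Lemma 3.1 and (6) show that some accepted point has residual at most $\epsilon$. The algorithm would have stopped there, a contradiction.

Each round is finite by Lemma 3.5, and Step 4 at least halves $\delta$. So the algorithm stops no later than the first round with $\delta\le\delta_*$.

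The tolerance enters only through the stopping test. Hence the run with $\epsilon=0$ contains points with arbitrarily small residuals. If none of them is a solution, then $\liminf_k\|F_k\|=0$.

(b) Constants now depend only on $n,r,p,\nu$. We have $\delta_*=r(r/2)^{1/\nu}/(8\Lambda)$. By Lemma 3.2, every round satisfies

$$\log(1/\xi)=O\big(\log(1/\delta)+\log\Lambda\big). \tag{18}$$

If $\ell\ge2$, every round has $\delta\ge\delta_*/2$. Summing the bound of Lemma 3.5 over the dyadic values of $\delta$ gives

$$O\big(\Lambda^{(\ell-1)/2}+\log^3\Lambda\big)=O\big(\Lambda^{(\ell-1)/2}\big).$$

If $\ell=1$, number the rounds $1,\dots,J$ and put $L_j=\log\big(1/(\bar\alpha_j\delta_j)\big)$. Round $j$ costs $O(L_j)$ evaluations. By Step 4,

$$L_{j+1}\ge\log(1/\delta_{j+1})=2L_j,$$

so the total cost is $O(L_J)$. If $J=1$, then (18) gives $L_J=O(\log\Lambda)$. If $J>1$, then $\delta_{J-1}>\delta_*$, and (18) gives $L_{J-1}=O(\log\Lambda)$. Hence $\log(1/\delta_J)=O(\log\Lambda)$, and (18) again gives $L_J=O(\log\Lambda)$.

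The last two assertions of the theorem are Lemma 2.1. □

**Remark 3.7.** Convergence does not require $R$ to be known. Run copies of the algorithm with $R=2^j$, $j\ge1$, and $(\ell,p)=(n-1,1)$. Interleave them so that copy $j$ receives a share $2^{-j}$ of the evaluations. Every copy is well defined, because cuts through centroids and Step 2 leave a set with nonempty interior. Part (a) applies to any copy whose ball contains a solution.

## 4. Worst-Case Problems and Discussions.

We now consider arbitrary methods that know $\Omega,c,R,H,\nu$ and $\epsilon$. A method makes at most $N$ evaluations in $\Omega$, chosen adaptively and possibly at random, and then outputs a point of $\Omega$. Let $N(\epsilon)$ be the least $N$ for which some method attains residual at most $\epsilon$ with probability at least $\frac12$ on every $F$ satisfying (i)–(iii).

Two families of problems give the lower bounds.

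**Problem 4.1.** For $\sigma>0$ and $|t|\le r$, let

$$F^t(x)=\tfrac12H\sigma^{\nu-1}\max\{-\sigma,\min\{e_1^Tx-t,\sigma\}\}\,e_1,$$

where $e_1$ is the first coordinate vector. This mapping is monotone, satisfies (5), and vanishes at $te_1\in C$.

**Problem 4.2.** Write $x=(u,w)\in\mathbf R^{n-1}\times[0,\infty)$, and let $D$ be the unit ball of $\mathbf R^{n-1}$. For a unit vector $a\in\mathbf R^{n-1}$ and $0<\sigma\le\frac15$, put

$$f=\|u\|-1,\qquad \phi=a^Tu-1+\sigma.$$

Note that $\phi\le f+\sigma$. Let $t=t(x)$ be the least $t\ge0$ for which

$$\lambda_1=(f-t)_+,\qquad\lambda_2=\min\{(\phi-t)_+,\,w\}$$

satisfy $\lambda_1+\lambda_2\le\sigma$. With these values, define

$$T_a(x)=\big(\lambda_1P_D(u)+\lambda_2a,\ \ \sigma-(\phi-t-w)_+\big).$$

**Lemma 4.3.** *The mapping $T_a$ is monotone on $\{w\ge0\}$, vanishes at $(a,0)$, and satisfies*

$$\|T_a(x)-T_a(x')\|\le9\min\{\|x-x'\|,\sigma\}. \tag{19}$$

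*Outside the set $U_a=\{(u,w):u\ne0,\ \|u/\|u\|-a\|<\sqrt{5\sigma}\}$, it coincides with*

$$T_0(x)=\big(\min\{f_+,\sigma\}P_D(u),\ \sigma\big),$$

*which does not depend on $a$.*

*Proof.* At $(a,0)$ we have $f=0$, $\phi=\sigma$ and $t=\lambda_1=\lambda_2=0$. So $T_a(a,0)=0$.

*Monotonicity.* Write $[\,\cdot\,]$ for the value at $x$ minus the value at $x'$, and put $y=\phi-t$. Whenever $\lambda_1>0$, the vector $P_D(u)$ is the gradient of the convex function $f$. Therefore

$$[T_a]^T[x]\ge[\lambda_1][f]+[\lambda_2][\phi]-[(y-w)_+][w].$$

The right side equals

$$[\lambda_1][f-t]+[\lambda_1+\lambda_2][t]+\Big([\lambda_2][y]-[(y-w)_+][w]\Big).$$

The first term is nonnegative because $\lambda_1=(f-t)_+$. The second is nonnegative because $\lambda_1+\lambda_2\le\sigma$, with equality whenever $t>0$.

For the third term, consider the continuous piecewise linear map $(y,w)\mapsto(\min\{y_+,w\},-(y-w)_+)$ on $\{w\ge0\}$. On the regions $y<0$, $0<y<w$ and $y>w$, its Jacobians have symmetric parts $0$, $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. This map is therefore monotone, and the third term is nonnegative.

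*Proof of (19).* Put $\eta=\|x-x'\|$. Each of $f,\phi,w$ changes by at most $\eta$ between $x$ and $x'$. At $x'$, the trial value $t(x)+2\eta$ gives numbers

$$\lambda_1'\le(f-t-\eta)_+,\qquad\lambda_2'\le\min\{(\phi-t-\eta)_+,\,w+\eta\},$$

where the right sides are evaluated at $x$.

If $f-t\ge\eta$, then $\lambda_1'+\lambda_2'\le(\lambda_1-\eta)+(\lambda_2+\eta)\le\sigma$. Otherwise $\lambda_1'=0$, and $\lambda_2'\le\sigma$ because $\phi\le f+\sigma$. In both cases $t(x')\le t(x)+2\eta$. By symmetry, $|t(x)-t(x')|\le2\eta$.

It follows that $\lambda_1$ and $\lambda_2$ change by at most $3\eta$. The two components of $T_a$ then change by at most $7\eta$ and $4\eta$. Also $0\le(\phi-t-w)_+\le\lambda_1+\sigma\le2\sigma$, so both components have norm at most $\sigma$. These bounds prove (19).

*Localization.* If $\phi\le(f-\sigma)_+$, then $t=(f-\sigma)_+$ and $T_a(x)=T_0(x)$. Otherwise $a^Tu>1-\sigma$ and $a^Tu>\|u\|-2\sigma$. In that case

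$$\big\|u/\|u\|-a\big\|^2=2\big(1-a^Tu/\|u\|\big)<\frac{4\sigma}{1-\sigma}\le5\sigma,$$

so $x\in U_a$. □

**Theorem 4.4.** *Let $\Omega$ be any closed convex set with interior points, and fix $c$, $R$ and $\nu$. There is $A_0>0$ such that, for all sufficiently large $\Lambda$,*

$$N(\epsilon)\ge A_0\log\Lambda,\qquad\text{and}\qquad N(\epsilon)\ge A_0\Lambda^{(m-1)/2}\quad\text{if }m\ge2.$$

*Proof.* For the first bound, use Problem 4.1 with $\sigma=3^{1/\nu}/\Lambda$. Take $M\ge r/\sigma$ values of $t\in[-r,r]$, spaced $2\sigma$ apart. The slabs $|e_1^Tx-t|<\sigma$ are disjoint. Outside its own slab, $F^t$ equals $\pm\frac32\epsilon e_1$.

Fix the random choices of the method, and count its output as an additional query. Its queries under the two answers $\pm\frac32\epsilon e_1$ form a binary tree with fewer than $2^{N+1}$ nodes. The method can succeed on $F^t$ only if one of these nodes lies in the slab of $t$. So its success probability, averaged over $t$, is at most $2^{N+1}/M$. This proves the first bound.

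Now let $m\ge2$. The supporting hyperplane of an $m$-dimensional face of $C$ also supports $\Omega$. We may therefore choose coordinates in which $\Omega\subset\{w\ge0\}$ and

$$\{(u,0):u\in Z,\ \|u\|\le b\}\subset C,$$

for some $m$-dimensional subspace $Z\subset\mathbf R^{n-1}$ and some $b>0$. Put $\sigma=10^{1/\nu}/(b\Lambda)$, which is at most $\frac15$ for large $\Lambda$. For unit vectors $a\in Z$, define

$$F_a(x)=\tfrac19Hb^\nu\sigma^{\nu-1}\,T_a(x/b),$$

and define $F_0$ from $T_0$ in the same way.

Since $\min\{\eta,\sigma\}\le\sigma^{1-\nu}\eta^\nu$, Lemma 4.3 shows that $F_a$ satisfies (i)–(iii), with solution $(ba,0)$. Outside the cone $U_a$ it equals $F_0$, and $\|F_0\|\ge\frac{10}9\epsilon$ everywhere.

The unit sphere of $Z$ contains $M\ge c_m\sigma^{-(m-1)/2}$ points at mutual distance at least $2\sqrt{5\sigma}$, where $c_m>0$ depends only on $m$. Their cones $U_a$ are disjoint.

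Fix the random choices and run the method on $F_0$. Its queries and output meet at most $N+1$ of these cones. For every other $a$, the run on $F_a$ is identical and fails. The average success probability is thus at most $(N+1)/M$. Hence $N+1\ge M/2$, which proves the second bound. □

Theorems 3.6 and 4.4 together give the classification.

**Corollary 4.5.** *Let $\Omega\subset\mathbf R^n$ be closed and convex with interior points, and fix $c$, $R$ and $\nu$. Suppose that $\Omega$ is semialgebraic, or that $m=n-1$, or that $n=2$. Then, as $H/\epsilon\to\infty$,*

$$N(\epsilon)=\begin{cases}\Theta\big((H/\epsilon)^{(m-1)/(2\nu)}\big),&m\ge2,\\[2pt]\Theta\big(\log(H/\epsilon)\big),&m\le1.\end{cases}$$

*Algorithm 1 attains this order deterministically, without knowing $H$ or $\nu$.*

**Remark 4.6.** Permission to evaluate outside $\Omega$ does not help unless more is assumed there. The extension $F\circ P_\Omega$ satisfies (5) on $\mathbf R^n$, and each of its values is obtained by one evaluation in $\Omega$.

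**Remark 4.7.** The rates in Theorem 3.6 need both interior points and monotonicity. For a unit vector $g$ and $\sigma=2^{1/\nu}/\Lambda$, consider

$$F(x)=H\min\{\sigma,\|x-a\|\}^\nu g.$$

This mapping satisfies (5), vanishes at $a$, and equals $2\epsilon g$ outside $B(a,\sigma)$.

If $\Omega$ has dimension $d$ with $1\le d<n$, take $g$ normal to its affine hull. Then $F$ is monotone on $\Omega$. Letting $a$ range over a $2\sigma$-separated set, the disjoint-region argument above gives a lower bound of order $\Lambda^d$. A grid search attains this order.

If $\Omega$ has interior points and $m\ge1$, let $a$ range over a face $K(g,0)$ of dimension $m$. Then $F$ is pseudo-monotone on $\Omega$: the inequality $F(y)^T(x-y)\ge0$ implies $g^T(x-y)\ge0$, and hence $F(x)^T(x-y)\ge0$. The same argument gives a lower bound of order $\Lambda^m$. Thus pseudo-monotone problems are strictly harder here, although the analysis based on (3) treats the two classes alike.

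## 5. Application to Standard Constraint Sets.

All the sets in Table 1 are semialgebraic, so Corollary 4.5 applies. For a bounded set we take $B(c,R)\supset\Omega$. For a cone we take a ball with the vertex in its interior. In both cases, $m$ is the largest dimension of a proper face of $\Omega$.

**Table 1.** Optimal order of evaluations, with $\Lambda=(H/\epsilon)^{1/\nu}$

| Constraint set | $m$ | Order |
|---|---|---|
| Euclidean ball | $0$ | $\log\Lambda$ |
| Second-order cone | $1$ | $\log\Lambda$ |
| Product of $j\ge2$ second-order cones, each in $\mathbf R^d$, $d\ge2$ | $(j-1)d+1$ | $\Lambda^{(j-1)d/2}$ |
| Positive semidefinite matrices of order $s\ge3$ | $s(s-1)/2$ | $\Lambda^{(s-2)(s+1)/4}$ |
| Orthant, box or full-dimensional simplex, $n\ge3$ | $n-1$ | $\Lambda^{(n-2)/2}$ |

The last row includes all the constraint sets of the test problems in Section 4 of [18]. On these sets, the optimal order for Lipschitz mappings that are monotone only on $\Omega$ is $\epsilon^{-(n-2)/2}$.

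On a second-order cone, and on every planar convex set with interior points, the smallest residual decreases geometrically with the number of evaluations. This covers example (4), where MDDYM stalls.

## 6. Conclusion.

For constraint sets with interior points, the convergence conclusion of [18] can be obtained from continuity and monotonicity on the constraint set alone, using a scheme that never leaves that set. For Hölder mappings on a semialgebraic set, with a solution in a known ball, the optimal order of evaluations is determined by the Hölder exponent and the largest dimension of a proper face. Algorithm 1 attains this order.

The results concern evaluations in fixed dimension, and the constants in our upper bounds grow rapidly with $n$. For non-semialgebraic sets with $n\ge3$ and $m<n-1$, the two bounds need not match, and the exact order remains open.
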